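# Which Dynamics Admit Idempotent Distributed Dynamic Programming?

Claude

*Autonomous unpublished manuscript*

## Abstract

Idempotent distributed dynamic programming propagates the value function of a stochastic control problem as a minimum of affine or quadratic forms. Its explicit algorithms assume dynamics that are affine in the state. We ask whether this is necessary. We consider the expectation operator for a fixed control on $\mathbb R^n$, where the noise takes finitely many values with fixed probabilities and the transition law is continuous in the state. Finite minima of quadratics remain finite minima exactly when the transition law is that of an affine system. If infinite minima are allowed, the distributive step is exact, for polynomial forms of every degree, on a class of nonlinear systems. In these, the next state is a random joint eigenvalue of commuting symmetric matrices that are affine in the state. For a scalar state these are the only such systems, and it suffices that single polynomials be mapped to polynomials of no higher degree. That condition yields the distributive step for affine forms in every dimension, but it is insufficient for quadratic forms in dimension seven.

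## 1 Introduction

Min-plus methods were brought to stochastic control by McEneaney [11]. There, the min-plus distributive property moves a minimum outside an expectation, which gives the idempotent distributed dynamic programming principle (IDDPP). This becomes an algorithm when the constituents of the minimum stay in a finite-dimensional space. In [11] that is arranged by taking dynamics $A(u,w)x+B(u,w)$, so that affine and quadratic forms are retained. The exact quadratic expansions in the later work [1], [12] also use affine dynamics.

We ask the converse question: for which dynamics does such an algorithm exist? We treat noise with finitely many values, the case in which [11] obtains an explicit algorithm. Under the assumptions of Section 2, the answers are as follows.

1. In every dimension, the expectation maps finite minima of quadratics to finite minima of quadratics if and only if the system is affine in law (Theorem 6.1).
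2. The distributive step itself does not need affine dynamics. It holds in every degree for *spectral* systems, the simplest nonlinear one being $\xi_{t+1}=\pm\sqrt{1+\xi_t^2}$ with a fair sign (Theorem 3.3). Theorem 3.2 gives a necessary and sufficient condition in every dimension, for each degree $d\ge2$.
3. For a scalar state, a system distributes in every degree if and only if it retains single polynomial forms, and if and only if it is spectral (Theorem 5.2).
4. In any dimension, retention of single polynomial forms implies the distributive step for affine forms (Theorem 7.1). For quadratic forms this implication fails in dimension seven (Theorem 6.3).

Several tools come from elsewhere. The variational formula in Section 3 is of the type used for Peierls' trace inequality [5]. Theorem 5.2 rests on the solution of the Lax conjecture [8], [10]. Matrix representations of hyperbolic varieties of higher codimension are studied in [9], [16]. The inequality behind Theorem 7.1 is of Lidskii type. For the roots of a hyperbolic polynomial, such convexity results and inequalities are in [4], [7], [15]. The family of cubics used in Section 6 was studied, for another purpose, in [14]. We know of no earlier work relating these subjects to the IDDPP.

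Section 2 fixes the definitions. Section 3 treats the distributive property, and Section 4 the resulting dynamic program. Sections 5, 6 and 7 treat scalar states, quadratic forms and affine forms. Section 8 works out the case of a fair coin.

## 2 Problem Definition and Dynamic Program

Let $\xi_{t+1}=f(\xi_t,u_t,w_t)\in\mathbb R^n$. The control lies in a finite set $U$. The $w_t$ are independent and take the value $w\in\{1,\dots,k\}$ with probability $p_w>0$. If $l_t$ denotes the mean running cost, the dynamic program is

$$V_{t-1}(x)=\min_{u\in U}\{l_{t-1}(x,u)+P^uV_t(x)\},\qquad P^uV(x)\doteq\sum_wp_wV(f(x,u,w)).\tag{1}$$

The distributive step concerns only $P^u$. Outside Section 4 we therefore fix $u$ and write

$$\nu_x\doteq\sum_wp_w\delta_{f_w(x)},\qquad PV(x)\doteq\int V\,d\nu_x .$$

We call $P$ a *system*. We assume only that $\nu_x$ is weakly continuous in $x$. Since every atom has mass at least $\min_wp_w$, the supports are then locally bounded, and $PV$ is continuous for continuous $V$. Let $\mathcal F_d$ denote the real polynomials on $\mathbb R^n$ of degree at most $d$.

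**Definition 2.1** The system *retains forms* if $P\mathcal F_d\subseteq\mathcal F_d$ for every $d$. It *distributes in degree $d$* if for every $N$ there is a set $\mathcal L_N$ of linear maps $\mathcal F_d^N\to\mathcal F_d$ such that

$$P\big[\min_{j\le N}g_j\big](x)=\inf_{L\in\mathcal L_N}L(g)(x)\qquad\forall g\in\mathcal F_d^N,\ x\in\mathbb R^n.\tag{2}$$

Property (2) is what the algorithms of [11] use: the new coefficients are linear in the old ones, and the index set does not depend on them. There the maps are $L(g)=\sum_wp_w\,g_{\tilde z(w)}\circ f_w$, one for each strategy $\tilde z$.

**Definition 2.2** The system is *affine* if $\nu_x=\sum_j\pi_j\delta_{A_jx+B_j}$ for finitely many constant $\pi_j,A_j,B_j$. It is *spectral* if there are real symmetric matrices $H_1(x),\dots,H_n(x)$, affine in $x$, and a constant positive definite $R$ of trace one, such that $R,H_1(x),\dots,H_n(x)$ commute for each $x$, and

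$$PV(x)=\operatorname{tr}\big[R\,V(H_1(x),\dots,H_n(x))\big]\qquad\forall V,\ x.\tag{3}$$

The matrices at different states need not commute. Any such data define a system: the $p_w$ are the eigenvalues of $R$, and the $f_w(x)$ are the corresponding joint eigenvalues of $H(x)$. For spectral systems we always use this description. Diagonal matrices give the affine systems.

When the $p_w$ are equal, retention of forms need only be checked for $d\le k$. This follows from Newton's identities for the numbers $\theta\cdot f_w(x)$, since powers of linear functions span the polynomials.

## 3 Min-Plus Distributive Property

Call a linear map $L:\mathcal F_d^N\to\mathcal F_d$ a *rule* if $L(g)\ge P[\min_jg_j]$ for all $g$. Replacing $g$ by $-g$ gives

$$P[\min_jg_j]\le L(g)\le P[\max_jg_j].\tag{4}$$

Hence the rules form a compact set. If (2) holds, we may take $\mathcal L_N$ to be this set, and the infimum is then attained. The case $N=1$ shows that (2) implies $P\mathcal F_d\subseteq\mathcal F_d$. We write $L(g)=\sum_j\Lambda_jg_j$.

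**Lemma 3.1** *A linear map $L$ is a rule if and only if, for each $x$, there are nonnegative measures $\nu_x^j$ with $\sum_j\nu_x^j=\nu_x$ and $\Lambda_jg(x)=\int g\,d\nu_x^j$ for all $g\in\mathcal F_d$.*

PROOF. Fix $x$. As the splitting of $\nu_x$ varies, the functionals $g\mapsto\sum_j\int g_j\,d\nu_x^j$ form a compact convex set. Their pointwise minimum is $P[\min_jg_j](x)$. By separation, a linear functional belongs to this set exactly when it majorizes that minimum. $\square$

Let $\nu_{\bar x}=\sum_{j\le\rho}\pi_j\delta_{\bar y_j}$, with distinct $\bar y_j$. A rule with $\rho$ arguments is *anchored at $\bar x$* if $\Lambda_jg(\bar x)=\pi_jg(\bar y_j)$ for all $j$ and $g$. By Lemma 3.1, this asks that the splitting of $\nu_{\bar x}$ into atoms extend to splittings of all the $\nu_x$, with moments up to order $d$ lying in $\mathcal F_d$.

**Theorem 3.2** *If anchored rules exist at a dense set of points, then $P$ distributes in degree $d$. Conversely, if $d\ge2$ and $P$ distributes in degree $d$, then an anchored rule exists at every point.*

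PROOF. Let $(\Lambda_j)$ be anchored at $\bar x$, and let $g\in\mathcal F_d^N$. Choose $z(j)$ to minimize $g_z(\bar y_j)$. The map $g'\mapsto\sum_j\Lambda_jg'_{z(j)}$ is a rule, and at $(g,\bar x)$ its value is $P[\min_zg_z](\bar x)$. Thus (2), with $\mathcal L_N$ the set of all rules, holds on a dense set of $x$. Both sides are continuous, so it holds everywhere.

For the converse, take $g_j(y)=|y-\bar y_j|^2$. The left side of (2) vanishes at $\bar x$, so $L(g)(\bar x)=0$ for some rule. In Lemma 3.1, $\nu_{\bar x}^j$ is then concentrated at $\bar y_j$, and so equals $\pi_j\delta_{\bar y_j}$. $\square$

For spectral systems the rules are explicit. Let $\mathcal E$ be the set of orthonormal bases $e=(e_1,\dots,e_k)$ with $Re_w=p_we_w$.

**Theorem 3.3** *Let $P$ be spectral. Let $V=\inf_{z\in Z}g(\cdot,z)$ be finite-valued, with $g(\cdot,z)\in\mathcal F_d$. Then*

$$PV(x)=\inf_{e\in\mathcal E}\ \inf_{\tilde z\in Z^k}\ \sum_wp_w\,e_w^T\,g(H(x),\tilde z_w)\,e_w.\tag{5}$$

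*Each sum on the right belongs to $\mathcal F_d$. In particular, $P$ distributes in every degree.*

PROOF. The entries of $g(H(x),z)$ are linear combinations of products of at most $d$ affine functions, so they lie in $\mathcal F_d$. Simultaneous diagonalization shows that $g(H(x),z)-V(H(x))$ is positive semidefinite. Each sum in (5) is therefore at least

$$\sum_wp_w\,e_w^TV(H(x))e_w=\operatorname{tr}[RV(H(x))].$$

For given $x$, let $e$ be a joint eigenbasis of $R$ and $H(x)$. The sum becomes $\sum_wp_wg(f_w(x),\tilde z_w)$, whose infimum over $\tilde z$ is $PV(x)$. $\square$

## 4 Distributed Dynamic Programming

**Theorem 4.1** *Suppose that each $P^u$ distributes in degree $d$, that $l_t(\cdot,u)\in\mathcal F_d$, and that $V_T=\min_{z\in Z_T}g_T(\cdot,z)$ for a compact family in $\mathcal F_d$. Then $V_t=\min_{z\in Z_t}g_t(\cdot,z)$ for all $t\le T$. Here $Z_{t-1}$ consists of the triples $(u,L,\tilde z)$, with $L$ a rule for $P^u$ having $k$ arguments and $\tilde z\in Z_t^k$, and*

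$$g_{t-1}(\cdot,(u,L,\tilde z))=l_{t-1}(\cdot,u)+L\big(g_t(\cdot,\tilde z_1),\dots,g_t(\cdot,\tilde z_k)\big)\in\mathcal F_d.$$

*If $P^u$ is spectral, the rules in (5) suffice.*

PROOF. Assume the representation at time $t$, with a compact family. The transition law has at most $k$ atoms, so

$$P^uV_t(x)=\min_{\tilde z\in Z_t^k}P^u\big[\min_wg_t(\cdot,\tilde z_w)\big](x).$$

Apply (2) or (5), and substitute in (1). The new family is compact because the set of rules used is compact. $\square$

For quadratic forms and spectral dynamics, the recursion is as follows. Let $\hat x=(1,x)$, with indices starting at zero. Put $H_0(x)=I$ and $H_i(x)=\sum_a\hat x_aH_{ia}$, suppressing the dependence on $u$. If $g_t(x,z)=\frac12\hat x^TQ_t(z)\hat x$ and $l_{t-1}(x,u)=\frac12\hat x^T\bar Q\hat x$, then

$$[Q_{t-1}(u,e,\tilde z)]_{ab}=\bar Q_{ab}+\sum_wp_w\sum_{i,j=0}^n[Q_t(\tilde z_w)]_{ij}\,(H_{ia}e_w)\cdot(H_{jb}e_w).\tag{6}$$

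For diagonal matrices and the standard basis, this is the recursion of [11] in homogeneous coordinates. The only new index is the basis $e$.

## 5 Scalar States

We first extend the dynamics to complex states. This lemma holds for every $n$.

**Lemma 5.1** *Suppose $P$ retains forms. For each $x\in\mathbb C^n$ there is a unique measure of the form $\nu_x=\sum_wp_w\delta_{y_w}$ on $\mathbb C^n$ such that $\int g\,d\nu_x=(Pg)(x)$ for all polynomials $g$. It is continuous in $x$, and is supported in $|y|\le D(1+|x|)$ for a constant $D$. Further, there is a nonzero real polynomial $\Delta$ such that, near each point where $\Delta\ne0$,*

$$\nu_x=\sum_{j\le\rho}\pi_j\delta_{y_j(x)}\tag{7}$$

*with constant $\pi_j>0$ and distinct holomorphic $y_j$.*

PROOF. Suppose complex numbers $\eta_w$ satisfy $\sum_wp_w\eta_w^r=0$ for $r=1,\dots,k$. Grouping equal values and using a Vandermonde matrix, we see that they all vanish. By homogeneity and compactness, there is $c$ such that

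$$\max_w|\eta_w|\le c\max_{1\le r\le k}\Big|\sum_wp_w\eta_w^r\Big|^{1/r}\qquad\forall\eta\in\mathbb C^k.\tag{8}$$

For $d\ge k$, the polynomial map $\Psi_d:(y_w)\mapsto(\sum_wp_wy_w^\alpha)_{|\alpha|\le d}$ on $(\mathbb C^n)^k$ is therefore proper. Its image is closed and constructible, hence algebraic.

The polynomial map $x\mapsto((Py^\alpha)(x))_{|\alpha|\le d}$ sends $\mathbb R^n$ into this image, and hence also $\mathbb C^n$. For fixed $x$, the corresponding fibers of $\Psi_d$ are nonempty, compact and decreasing in $d$. A common point gives $\nu_x$. Uniqueness follows by polynomial interpolation, and the growth bound follows from (8). Together they give continuity.

The number of atoms of $\nu_x$ is the rank of the matrix $((Py^{\alpha+\beta})(x))_{|\alpha|,|\beta|<k}$. Let $\rho$ be the largest rank, and let $\Delta$ be a $\rho\times\rho$ minor that is not identically zero. Near a point $\bar x$ with $\Delta(\bar x)\ne0$, no atom can split. Thus (7) holds with continuous $y_j$. The weights lie in a finite set, so they are locally constant.

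Finally, choose complex polynomials $g_{ji}$ whose gradient is the $i$th coordinate vector at $y_j(\bar x)$ and zero at the other atoms. The map $(y_l)\mapsto(\sum_l\pi_lg_{ji}(y_l))_{j,i}$ is locally biholomorphic. It sends $(y_l(x))$ to the polynomials $(Pg_{ji})(x)$. Hence the $y_l$ are holomorphic. $\square$

We use the following theorem of Helton and Vinnikov [8], in the form given in [10]. Let $h(y,x,x_0)$ be a real homogeneous polynomial of degree $m$ with $h(1,0,0)=1$. Suppose all its roots in $y$ are real whenever $x,x_0$ are real. Then $h=\det(yI-xA-x_0B)$ for some real symmetric $m\times m$ matrices $A,B$.

**Theorem 5.2** *Let $n=1$. The following are equivalent: (i) $P$ is spectral; (ii) $P$ distributes in every degree; (iii) $P$ retains forms.*

PROOF. Section 3 gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Assume (iii). The set $\{\Delta\ne0\}\subseteq\mathbb C$ is connected, so the list of weights in (7) is the same throughout it. For a value $\pi$ occurring $m$ times in the list, let

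$$h_\pi(y,x)\doteq\prod_{j:\ \pi_j=\pi}(y-y_j(x)).$$

The coefficient of $y^{m-i}$ is single-valued and holomorphic off a finite set, and is bounded by a multiple of $(1+|x|)^i$. It is therefore a polynomial of degree at most $i$.

For real $x$ with $\Delta(x)\ne0$, the roots are real. So $h_\pi$ is real, and by continuity its homogenization satisfies the hypothesis above. Hence $h_\pi=\det(yI-xA_\pi-B_\pi)$. With $H(x)=\bigoplus_\pi(xA_\pi+B_\pi)$ and $R=\bigoplus_\pi\pi I$, the two sides of (3) define the same law off a finite set. By continuity they do so everywhere. $\square$

Neither converse implication holds in all dimensions. We treat (ii)$\Rightarrow$(i) here, and (iii)$\Rightarrow$(ii) in the next section. The algebra below was used to obstruct determinantal representations in [3].

**Proposition 5.3** *For $n=27$ there is a system with three equiprobable noise values that distributes in every degree and is not spectral.*

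PROOF. Identify $\mathbb R^{27}$ with the Jordan algebra of Hermitian $3\times3$ octonion matrices. Each element is $x=\sum_w\lambda_wc_w$, where the $c_w$ are orthogonal idempotents of trace one summing to the unit. Any two idempotents satisfy $\operatorname{tr}(c\circ c')\ge0$ [6]. Let $f_w(x)=\lambda_wv$, where $v$ is the first coordinate vector.

Given $\bar x=\sum_j\bar\lambda_j\bar c_j$, put $\nu_x^j=\frac13\sum_w\operatorname{tr}(\bar c_j\circ c_w)\delta_{\lambda_wv}$. These measures split $\nu_x$, and their $r$th moments along $v$ are the polynomials $\frac13\operatorname{tr}(\bar c_j\circ x^r)$. After merging equal $\bar\lambda_j$, they give an anchored rule in every degree.

Suppose (3) held. The set of eigenvalues of $H_1(x)$ would then be $\{\lambda_w\}$. So $H_1$ would be linear and injective, would send the unit to $I$, and would send each $c_w$ to an orthogonal projection. Projections summing to $I$ are mutually orthogonal, so $H_1(x^2)=H_1(x)^2$. This contradicts Albert's theorem [2] that the algebra has no Jordan embedding in a real matrix algebra. $\square$

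## 6 Quadratic Forms

The index $e$ in (6) generally ranges over a continuum. The next theorem shows that infinitely many forms are unavoidable for nonlinear systems. It does not assume (2).

**Theorem 6.1** *For any $n$, a system maps every finite minimum of elements of $\mathcal F_2$ to a finite minimum of elements of $\mathcal F_2$ if and only if it is affine.*

PROOF. Sufficiency is the finite distributive property of [11]. For necessity we use only the functions $\min\{0,q(\theta\cdot y)\}$, where $q(\eta)=(\eta-\alpha)(\eta-\beta)$.

We need two facts about a finite minimum of quadratics in one variable.

(a) A quadratic that agrees with the minimum on an interval is one of its constituents, and so majorizes it everywhere.

(b) At any point, the jump in slope is nonpositive. If it is zero, the quadratics on the two sides coincide. Indeed, their difference then has a double root, and by (a) it is nonnegative on one side and nonpositive on the other.

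Fix $\theta$ and a line $s\mapsto x(s)$, and let $\mu_s$ be the law of $\theta\cdot y$ under $\nu_{x(s)}$. Its quantile function is constant between consecutive subset sums of the $p_w$. Hence $\mu_s=\sum_ic_i\delta_{\eta_i(s)}$, with fixed $c_i>0$ and finitely many continuous $\eta_1\le\eta_2\le\cdots$.

Call a family of measures affine if it consists of finitely many fixed masses moving affinely in $s$. A family that is locally affine on an interval is affine there, because its moments are locally, hence globally, polynomial.

A *cluster* at $s_0$ is the set $J$ of all indices for which $\eta_i(s_0)$ has a given value. We claim that $\mu_s^J\doteq\sum_{i\in J}c_i\delta_{\eta_i(s)}$ is affine near $s_0$, and we use induction on $\#J$. Translate so that $s_0$ and the common value are zero. There is $\delta>0$ such that the other $\eta_i$ stay outside $[-\delta,\delta]$ on an interval about $s=0$. On that interval, for $-\delta<\alpha<0<\beta<\delta$,

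$$G(s)\doteq\int\min\{0,q\}\,d\mu_s^J$$

agrees with a finite minimum of quadratics.

Let $m_r(s)$ be the $r$th moment of $\mu_s^J$. For sufficiently small $s$,

$$G=m_2-(\alpha+\beta)m_1+\alpha\beta m_0.$$

Take $\alpha=-\beta$. Since $m_2\ge0=m_2(0)$, (b) gives $m_2=cs^2$ near zero. Taking $\alpha+\beta$ of each sign shows that $m_1$ has no jump in slope. By (b) again, $m_1$ is a single quadratic near zero.

The polynomial $m_0m_2-m_1^2$ vanishes exactly when all the $\eta_i$, $i\in J$, coincide. If it vanishes identically, then $m_1$ is linear and the claim holds. This covers $\#J=1$.

Otherwise, $J$ breaks into smaller clusters for all small $s\ne0$. By induction, $\mu^J_s$ is affine on each side of zero. Thus, for small $\pm s>0$, it is the image under $v\mapsto sv$ of a finitely supported measure $\gamma^\pm$. It remains to show that $\gamma^+=\gamma^-$.

Choose $r>0$ such that $\pm r$ are atoms of neither measure, and let $\epsilon_i\doteq\int_{|v|<r}v^i\,d(\gamma^+-\gamma^-)$. Take $s_1>0$ small and $(\alpha,\beta)$ near $(-rs_1,rs_1)$. Near $\pm s_1$ we have $G(s)=\int_{|v|<r}q(sv)\,d\gamma^\pm$. By (a),

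$$\epsilon_2s^2-(\alpha+\beta)\epsilon_1s+\alpha\beta\epsilon_0$$

is nonpositive near $s_1$ and nonnegative near $-s_1$. When $\alpha=-\beta$ it is even, so $\epsilon_0=\epsilon_2=0$. Taking $\alpha+\beta$ of each sign then gives $\epsilon_1=0$. Varying $r$, we find that $\gamma^+-\gamma^-$ has zero mass and zero first moment on each set $\{v,-v\}$. Hence it vanishes, and the claim is proved.

Consequently $\mu_s$ is affine on all of $\mathbb R$. Thus $P[(\theta\cdot y)^d]$ is a polynomial of degree at most $d$ on every line, and so belongs to $\mathcal F_d$. It follows that $P$ retains forms.

Take a real ball on which (7) holds. On each segment in the ball, the graph of the analytic function $\theta\cdot y_j$ lies in a finite union of lines, so that function is affine. Hence each $y_j$ is affine on the ball. The affine system so defined has the same moments as $P$ on the ball. These moments are polynomials, so the two systems coincide. $\square$

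We now show that retention of single forms, even in all degrees, does not give (2) for quadratics. Write $x=(\tau,\zeta)\in\mathbb R\times\mathbb C^3\cong\mathbb R^7$, and let

$$C(x)\doteq\varepsilon\tau|\zeta_1|^2+\operatorname{Re}\big(a\zeta_1^3+\zeta_2^3+\zeta_3^3+b\zeta_1\zeta_2\zeta_3\big).$$

**Lemma 6.2** *There exist $\varepsilon,a,b>0$ such that $\max_{|x|=1}C(x)=1$, and the maximizers include $(0,0,1,0)$, $(0,0,0,1)$ and two points with distinct nonzero values of $|\zeta_1|$.*

PROOF. Since $C(x)\le C(\tau,|\zeta_1|,|\zeta_2|,|\zeta_3|)$, it suffices to consider real $\zeta=r\ge0$. Start with $(\varepsilon,a,b)=(0,1,b_0)$, where $b_0=3\sqrt3-3$. A maximizer then has $\tau=0$. If some $r_i=0$, then $C\le1$, with equality only at the three coordinate points.

If all $r_i>0$, the Lagrange conditions are $3r_i^2+b_0r_jr_l=3Cr_i$ for $\{i,j,l\}=\{1,2,3\}$. Whenever $r_i\ne r_j$, subtraction gives $3(r_1+r_2+r_3)-(3+b_0)r_l=3C$. Hence the coordinates are not all distinct, and up to order $r$ is proportional to $(1,\kappa,\kappa)$. The conditions reduce to $3+b_0\kappa^2=3\kappa+b_0$. The root $\kappa=1$ gives $C=1$. The other root, $\kappa=(\sqrt3-1)/2$, gives $C^2=9\kappa^2/(1+2\kappa^2)<1$.

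So the maximum is one, attained at the three coordinate points and at $r=(1,1,1)/\sqrt3$. On the unit sphere of $\mathbb R^4$, near the $i$th coordinate point,

$$C=1-\tfrac32(\tau^2+r_j^2+r_l^2)+b_0r_jr_l+\cdots.$$

The quadratic part is negative definite because $b_0<3$. Fix small closed coordinate balls about the four maximizers. For nearby parameters, $C<1$ outside these balls (for $r\ge0$), and $C$ is strictly concave in the coordinates of the first three.

Now put $\varepsilon=3\sin\varphi/\cos^2\varphi$ and $a=(\cos^2\varphi-2\sin^2\varphi)/\cos^3\varphi$. For every $b$, the points $(\sin\varphi,\cos\varphi,0,0)$, $(0,0,1,0)$ and $(0,0,0,1)$ are critical with value one. For $(\varphi,b)$ near $(0,b_0)$, they therefore maximize $C$ on the first three balls.

The maximum over the fourth ball is continuous in $(\varphi,b)$. At $\varphi=0$ it is below one for $b<b_0$ and above one for $b>b_0$. For small $\varphi>0$, some $b$ near $b_0$ thus makes it equal to one. The maximizers in the first and fourth balls have $r_1^2$ near $1$ and near $1/3$, respectively. $\square$

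**Theorem 6.3** *For $n=7$ there is a system with three equiprobable noise values that retains forms and does not distribute in degree two.*

PROOF. With $C$ as in Lemma 6.2, let $\lambda_w(x)$ be the roots of

$$y^3-3|x|^2y-2C(x).\tag{9}$$

They are real because $|C(x)|\le|x|^3$. Let $f_w(x)=\lambda_w(x)v$ for a fixed unit vector $v$. By Newton's identities, the system retains forms.

Suppose it distributes in degree two. At $\bar x=(1,0,0,0)$ the roots are $0$ and $\pm\sqrt3$. Take a rule anchored there, and let $\nu_x^0$ be the part of the splitting that belongs to the root $0$. Its mass is a bounded polynomial, hence equals $1/3$. Let $m_1,m_2\in\mathcal F_2$ be the first two moments of $3\nu_x^0$ along $v$. Since $m_1^2\le m_2$, the function $m_1$ is affine. Since $m_2\ge0$ vanishes at $0$ and at $\bar x$, it is a homogeneous quadratic in $\zeta$ alone.

Near $\bar x$, the middle root is $O(|\zeta|^2)$. The other two roots stay away from zero, so they carry mass $O(m_2)=O(|\zeta|^2)$ under $\nu_x^0$. Thus $m_1=O(|\zeta|^2)$, and so $m_1\equiv0$. At a maximizer of $C$ on the sphere, (9) is $(y-2)(y+1)^2$. Hence $m_2=m_1+2=2$ at every maximizer.

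The cubic $C$ is invariant under the maps $\zeta_i\mapsto\omega_i\zeta_i$ with $\omega_i^3=\omega_1\omega_2\omega_3=1$. Averaging $m_2$ over this group removes every term $\zeta_i\zeta_j$, every term $\zeta_i\bar\zeta_j$ with $i\ne j$, and their conjugates. We obtain a form $\sum_i\beta_i|\zeta_i|^2$ that equals $2$ at every maximizer. The first two maximizers in Lemma 6.2 give $\beta_2=\beta_3=2$.

At any maximizer, the Lagrange condition in $\tau$ is $3\tau=\varepsilon|\zeta_1|^2$. Using $\tau^2+|\zeta|^2=1$, we get

$$(\beta_1-2)|\zeta_1|^2=2\tau^2=\tfrac29\varepsilon^2|\zeta_1|^4 .$$

This allows at most one nonzero value of $|\zeta_1|$, contradicting Lemma 6.2. $\square$

We do not know whether such a system exists for $2\le n\le6$.

## 7 Affine Forms

For affine forms there is no such obstruction, and the rules are the linearizations of the dynamics.

**Theorem 7.1** *For any $n$, a system that retains forms distributes in degree one. If $\bar x$ is real and $\Delta(\bar x)\ne0$, a rule anchored at $\bar x$ is*

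$$\Lambda_jg(x)=\pi_jg(a_j(x)),\qquad a_j(x)\doteq y_j(\bar x)+Dy_j(\bar x)(x-\bar x).$$

PROOF. Given affine $g_j$, write $-\min_jg_j(y)=\Phi(y)=\max_j(b_j\cdot y+c_j)$. By Theorem 3.2, it suffices to prove

$$\sum_j\pi_j\Phi(a_j(x))\le P\Phi(x).\tag{10}$$

By continuity we may assume $\Delta(x)\ne0$. Let $\phi(y,\sigma)\doteq\max_j(b_j\cdot y+c_j\sigma)$. For $\operatorname{Im}s\ge0$ and $s\ne1$, define

$$\psi(s)\doteq\int\phi\Big(\operatorname{Im}\frac y{1-s},\ \operatorname{Im}\frac1{1-s}\Big)\,d\nu_{\bar x+s(x-\bar x)}(y)-P\Phi(x)\operatorname{Im}\frac1{1-s}.$$

This function is continuous and vanishes for real $s$. By (7), it is subharmonic away from the finitely many zeros of $\Delta(\bar x+s(x-\bar x))$, because a maximum of harmonic functions is subharmonic.

The growth bound of Lemma 5.1 shows that $\psi$ is bounded at infinity. Near $s=1$, each atom is a real atom of $\nu_x$ plus $O(|1-s|)$. Since $\phi$ is Lipschitz and positively homogeneous, and $\operatorname{Im}(1-s)^{-1}\ge0$, the function $\psi$ is bounded there too.

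The maximum principle for bounded subharmonic functions allows finitely many exceptional points [13, Section 3.6]. Hence $\psi\le0$. Near $s=0$,

$$\frac{y_j(\bar x+s(x-\bar x))}{1-s}=y_j(\bar x)+s\,a_j(x)+O(|s|^2).$$

Therefore $\psi(i\epsilon)/\epsilon\to\sum_j\pi_j\Phi(a_j(x))-P\Phi(x)$ as $\epsilon\downarrow0$, which proves (10). $\square$

Some restriction on the noise is needed here. Let $\sigma=\sqrt{1+x^2}$, and let the next state be $\pm\sigma$ with the state-dependent probabilities $(1\pm1/\sigma)/2$. The moments of orders $2j$ and $2j+1$ both equal $(1+x^2)^j$, so forms are retained. However, $P[\min\{0,1-y\}]=-x^2/(2\sigma)$ is not concave, so it is not an infimum of affine forms.

## 8 Simple Example

For a fair coin, quadratic forms alone decide the question, in every dimension.

**Proposition 8.1** *Let $k=2$ and $p_1=p_2$. If $P\mathcal F_2\subseteq\mathcal F_2$, then the system is affine, or its next state is $Ax+B\pm|\sigma(x)|v$ for a fixed vector $v$ and an affine vector-valued $\sigma$. In both cases it is spectral.*

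PROOF. The mean $m$ is quadratic and satisfies $|m|^2\le P|y|^2$, so it is affine. The covariance $\Sigma$ therefore has entries in $\mathcal F_2$. It has rank at most one, and together with $m$ it determines the law. If $\Sigma\equiv0$ we are done. Otherwise we may suppose $q\doteq\Sigma_{11}\not\equiv0$, and then $q\Sigma_{ij}=\Sigma_{1i}\Sigma_{1j}$.

If $q=\ell^2$ with $\ell$ affine, the $\delta_i=\Sigma_{1i}/\ell$ are polynomials with $\Sigma=\delta\delta^T$. They are then affine, and so is the system. Otherwise the nonnegative quadratic $q$ is irreducible and divides each $\Sigma_{1i}$. Hence $\Sigma=qvv^T$, and $q=|\sigma|^2$ for an affine $\sigma$. Take anticommuting, traceless, real symmetric involutions $\Gamma_a$. Then (3) holds with $H_i=m_iI+v_i\sum_a\sigma_a\Gamma_a$ and $R$ a multiple of $I$. $\square$

For instance, let $\xi_{t+1}=\xi_t\pm\sqrt{1+\xi_t^2}$. Then

$$H(x)=\begin{bmatrix}x+1&x\\x&x-1\end{bmatrix},\qquad R=\tfrac12I.$$

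Let $e_\pm$ be the standard basis rotated through $\varphi/2$, and let $\ell_\varphi=\cos\varphi+x\sin\varphi$. We have

$$e_\pm^THe_\pm=x\pm\ell_\varphi,\qquad e_\pm^TH^2e_\pm=2x^2+1\pm2x\ell_\varphi .$$

Take $V(y)=\min\{y^2,1\}$, and in (5) assign $y^2$ to $e_+$ and $1$ to $e_-$. This produces the quadratics $x^2+1+x\ell_\varphi$, and indeed

$$PV(x)=x^2+1-|x|\sqrt{1+x^2}=\min_\varphi\big\{(1+\sin\varphi)x^2+x\cos\varphi+1\big\}.$$

Substituting the linearized dynamics, as in Section 7, would instead give $\frac12[(x+\ell_\varphi)^2+1]$. This lies below $PV$ at $x=0$ whenever $\sin\varphi\ne0$. The matrix products in (6) supply the conditional variance that linearization omits.
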